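\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,array,booktabs,enumitem,float}
\usepackage[margin=2.5cm]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}[thm]{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\proofstep}[1]{\par\medskip\noindent\emph{#1.}\quad}

\title[Minimax inference for switching jump diffusions]
{Minimax inference for regime-switching jump diffusions:\\ one quiet regime sharpens all the others}
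\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Regime switching, infinite-variation jumps, minimax rates, Markov additive process, low-frequency data.}
\subjclass[2020]{Primary 62M05; Secondary 62C20, 62G05, 60G51.}

\begin{document}

\begin{abstract}
We determine how accurately the volatility of one regime of a switching jump diffusion can be estimated when the L\'evy measures are unknown and their activity is bounded by some $r<2$. State and regime are recorded at $n$ equidistant times. The mesh may be fixed or may vanish at any speed, provided that the horizon grows. One equation gives the minimax rate, logarithmic factors included. The rate depends on the noise in the quietest regime and on the number $d$ of transitions that separate it from the regime of interest. If the quiet regime has no Brownian part and finite jump activity, the fixed-mesh rate is $n^{-(2-r)/(4d+3-2r)}$. An $\alpha$-smooth L\'evy density then has minimax rate $n^{-\alpha/(2\alpha+4d+5)}$ at a small fixed mesh. Without switching, both problems have logarithmic rates. The gain comes from the intervals that contain a switch. It also occurs at high frequency and, as an arbitrarily large constant factor, in elliptic models. The results are proved for regime-wise constant drift, and the polynomial volatility rates are extended to a class of unknown state-dependent drifts.
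\end{abstract}

\maketitle

\section{Introduction}

In a regime-switching jump diffusion, a finite Markov chain selects the drift, the volatility and the jump law in force at each instant. When the chain is recorded along with the state, it is natural to sort the increments by regime, drop those across which the label changes, and analyse each regime separately. We show that the dropped increments can be the most informative part of the sample, and we measure their information exactly.

Consider the model
\begin{equation}\label{eq:model}
dX_t=b(X_t,Z_t)\,dt+a_{Z_t}\,dW_t+\sum_{k\in S}\one_{\{Z_{t-}=k\}}\,dL^k_t ,
\end{equation}
in which
\begin{itemize}
\item $Z$ is a Markov chain on $S=\{0,1,\dots,m\}$ with unknown generator $Q=(q_{kl})$;
\item $W$ is a Brownian motion, and $L^k$ is a pure-jump L\'evy process with unknown L\'evy measure $\nu_k$, compensated on $\{|z|\le1\}$;
\item $X_0,Z,W,L^0,\dots,L^m$ are independent.
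\end{itemize}
The data are $(X_{jh},Z_{jh})_{j=0}^n$, with mesh $h=h_n\le1$ and horizon $T_n=nh_n\to\infty$. We fix a regime $i\ne0$. Our targets are its variance $a_i^2$ and its L\'evy density.

\citet{Cheng2026a} studied this model with a parametric drift and positive volatilities. That paper proves a central limit theorem in which the volatilities are estimated at rate $\sqrt n$ from the intervals with equal endpoint labels. It builds on the bias correction of \citet{BFH2024}; see also \citet{JT2014}. The L\'evy measures must be locally stable with a common index below $8/5$, and $T_n$ may grow only like a small power of $1/h_n$. Two questions remain. What accuracy is possible when only the jump activity is bounded and the horizon is unrestricted? And does switching itself change the answer?

For a single L\'evy process the first answer is discouraging. If $\int(|z|^r\wedge1)\,\nu(dz)$ is bounded and $h=1/n$, the minimax rate for the variance is $n^{-1/2}\vee(n\log n)^{-(2-r)/2}$ \citep{JR2014}. At a fixed mesh, a Brownian component makes nonparametric rates logarithmic \citep{NR2009,Gug2012}. The cause is the same in both cases. Small jumps can be told from Brownian motion only at high frequencies $u$, and there the characteristic function of an increment is as small as $e^{-ha^2u^2/2}$.

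Switching can remove this obstacle. Suppose that $X$ does not move in regime $0$, and let $\Psi_1$ be the characteristic exponent of regime $1$. An interval labelled $0\to1$ spends a random time in regime $1$, and this time is sometimes very short. Schematically,
\[
\E\big[e^{\ii u(X_h-X_0)};Z_h=1\mid Z_0=0\big]
\simeq q_{01}e^{hq_{00}}\int_0^he^{t\Psi_1(u)}\,dt
\simeq\frac{2q_{01}e^{hq_{00}}}{a_1^2u^2},\qquad u\to\infty .
\]
The decay is polynomial, and its coefficient reveals $a_1^2$. Each further transition needed to reach the target costs another factor $u^{-2}$. Any noise in regime $0$ blurs the signal.

Our main result turns this picture into a sharp theorem. Let all regimes have jump activity at most $r<2$. Let regime $0$, the \emph{quiet} regime, have activity at most $\rho\le r$ and volatility at most $\bar a\in[0,1]$. The choice $\bar a=1$, $\rho=r$ gives it no special status. Let $d$ be the least number of transitions leading from $0$ to $i$ or from $i$ to $0$. Define $U_n$ as the positive root of
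\begin{equation}\label{eq:rate}
U^{4-2r}=n\,e^{-hU^2}+\frac{n\,h^d}{(1+hU^2)^{2d-1/2}}\;e^{-h(\bar a^2U^2+U^\rho)} .
\end{equation}
Theorem~\ref{thm:main} states that, with constant drift in each regime, the minimax rate for $a_i^2$ is
\[
\eps_n=U_n^{\,r-2}
\]
along all sequences $h_n$ and $\bar a_n$. The first term of \eqref{eq:rate} is what regime $i$ provides alone. The second is supplied by the switches. It has three effects.
\begin{itemize}
\item At a fixed mesh with $\bar a=\rho=0$, the rate is $n^{-(2-r)/(4d+3-2r)}$. A single quiet regime thus gives every other regime a polynomial rate, with an exponent read off the transition graph.
\item If $\bar a=0$, the rate improves by a power of $n$ at meshes $h=n^{-\kappa}$ with $0<\kappa<1/(d+2-r)$, even when $\rho=r$. For $d=1$, this range meets the classical design $nh^2\to0$ precisely when $r>1$, that is, under infinite variation.
\item If all volatilities are positive, the same meshes give a gain of $\bar a^{2-r}$. Resolution is then set by the smallest volatility, and not by the one being estimated.
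\end{itemize}
Theorem~\ref{thm:drift} extends the polynomial rates to unknown state-dependent drifts. It covers switching Ornstein--Uhlenbeck models of the kind used in \citet{Cheng2026a}. Theorem~\ref{thm:density} gives the minimax rate for the L\'evy density at a fixed mesh. Corollary~\ref{cor:hidden} dispenses with the labels in a jump version of the moving--resting model of animal movement \citep{Yan2014}.

The closest earlier idea comes from time-changed L\'evy processes. \citet{Bel2011} and \citet{BT2018} showed that low-frequency rates can be polynomial when the Laplace transform of the clock decays polynomially. The two-regime example above is such a time change. The general model \eqref{eq:model} is not, because each regime has its own unknown triplet and these triplets do not decouple. To our knowledge, neither its minimax rates nor the role of the transition graph were known. Related work treats pure-jump hybrid equations \citep{Cheng2026b} and semigroup blocks of switching diffusions without jumps \citep{Cheng2026c}. Table~\ref{tab:lit} places our results among the nearest ones.

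\begin{table}[H]
\centering
\caption{Related results for models with unknown jumps.}\label{tab:lit}
\footnotesize
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.24\textwidth}>{\raggedright\arraybackslash}p{.19\textwidth}>{\raggedright\arraybackslash}p{.15\textwidth}>{\raggedright\arraybackslash}p{.33\textwidth}@{}}
\toprule
Reference&Model&Mesh&Result\\
\midrule
\citet{JR2014}&L\'evy process&$1/n$&Minimax rate for the variance.\\
\citet{NR2009}&L\'evy process&Fixed&Logarithmic rates if there is a Brownian part.\\
\citet{Bel2011,BT2018}&Time-changed L\'evy process&Fixed&Rates governed by the law of the clock.\\
\citet{Cheng2026a}&Switching, locally stable jumps&Rapidly vanishing&Central limit theorem; volatility from equal-label intervals.\\
This paper&Switching, bounded activity&Fixed or vanishing&Minimax rates; optimal use of the switches.\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:setup} defines the model classes. Section~\ref{sec:main} constructs the estimators and states the results, which are proved in Section~\ref{sec:proofs}. Appendix~\ref{sec:app} proves the auxiliary lemmas.

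\section{Notation and assumptions}\label{sec:setup}

\subsection{Notation}
Put $\Delta_jX=X_{jh}-X_{(j-1)h}$, $q_k=-q_{kk}$ and $b_k=b(0,k)$. The symbol $\Pb_k$ refers to a start in regime $k$, and $\Pb_{x,k}$ also fixes $X_0=x$. The $N(0,v)$ density is $\varphi_v$. Matrices carry the Euclidean operator norm. Define
\begin{equation}\label{eq:F}
\begin{gathered}
\Psi_k(u)=\ii ub_k-\tfrac12a_k^2u^2+\int\big(e^{\ii uz}-1-\ii uz\one_{\{|z|\le1\}}\big)\nu_k(dz),\\
F(u)=Q+\diag\big(\Psi_k(u)\big),\qquad \Phi(u)=e^{hF(u)},\qquad
\Phi^x_{kl}(t,u)=\E_{x,k}\big[e^{\ii u(X_t-x)};Z_t=l\big].
\end{gathered}
\end{equation}
If the drift does not depend on $x$, then $\Phi^x(h,u)=\Phi(u)$; see \citet[Chapter~XI]{Asm2003}.

Fix an even smooth function $\chi$ with $\one_{[-1,1]}\le\chi\le\one_{[-2,2]}$. Let $\omega$ be its inverse Fourier transform, and put $\omega_U(z)=U\omega(Uz)$.

Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on the fixed class parameters. They never depend on $n$, on $\bar a$, or on the member of the class. They depend on $h$ only when $h$ is declared fixed. All $O_p$ and $o_p$ statements are uniform over the class.

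\subsection{Assumptions}
Fix a strongly connected directed graph $G$ on $S$, a constant $K\ge m\vee2$, and exponents $0\le\rho\le r<2$.

\begin{ass}[Switching and sampling]\label{ass:Q}
The chain $Z$ is stationary. Its generator lies in the set $\mathcal Q$ of generators with $q_k\le3$, with $q_{kl}\ge1/K$ on the edges of $G$, and with $q_{kl}=0$ for all other $k\ne l$. Moreover, $0<h_n\le1$ and $T_n\to\infty$.
\end{ass}

The numerical bounds fix the unit of time and give $hq_k<\pi$. This ensures that $e^{hQ}$ determines $Q$.

\begin{ass}[Noise]\label{ass:noise}
For $k\ge1$, we have $1/K\le a_k^2\le K$ and $\int(|z|^r\wedge1)\,\nu_k(dz)\le K$. For a given $\bar a=\bar a_n\in[0,1]$, we have $0\le a_0\le\bar a$ and $\int(|z|^\rho\wedge1)\,\nu_0(dz)\le K$. All $a_k$ are nonnegative.
\end{ass}

No symmetry, density or stable-like behaviour is required of the $\nu_k$.

\begin{ass}[Drift]\label{ass:drift}
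We have $|b_k|\le K$, and one of the following conditions holds.
\begin{enumerate}
\item[\rm(C)] $b(x,k)=b_k$ for all $x$ and $k$.
\item[\rm(S)] $|\partial_x^pb|\le K$ for $1\le p\le2m+2$, $\int z^2\nu_k(dz)\le K$ for all $k$, and $\sup_t\E\max_k|b(X_t,k)|\le K$.
\end{enumerate}
\end{ass}

Condition (S) allows bounded drifts as well as ergodic models with linearly growing drift. We denote the two resulting classes of laws by $\mathcal P_n^{\rm C}$ and $\mathcal P_n^{\rm S}$. Put
\[
d_k=\dist_G(0,k),\qquad d=\min\{\dist_G(0,i),\dist_G(i,0)\},\qquad \lambda(u)=\bar a^2u^2+u^\rho .
\]
The L\'evy--Khintchine formula gives, for $u\ge1$,
\begin{equation}\label{eq:Psi}
|\Psi_k(u)|\le4Ku^2,\quad
\big|\Re\Psi_k(u)+\tfrac12a_k^2u^2\big|\lesssim u^r,\quad
|\Im\Psi_k(u)|\lesssim u^{r\vee1},\quad
|\Re\Psi_0(u)|\lesssim\lambda(u).
\end{equation}
The right-hand side of \eqref{eq:rate} decreases in $U$. Hence $U_n$ is unique, $U_n\to\infty$ and $\eps_n\to0$.

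We call a sequence $e_n$ the \emph{minimax rate} over a class if two conditions hold. Some estimator has error $O_p(e_n)$. And for some $c>0$ and all large $n$, every estimator has error at least $ce_n$ with probability at least $c$ under some law in the class.

\section{Estimation and main results}\label{sec:main}

\subsection{Empirical transition transforms}
Let $N_k$ be the number of indices $j>n/2$ with $Z_{(j-1)h}=k$, and put
\[
\widehat\Phi_{kl}(u)=\frac1{N_k}\sum_{n/2<j\le n}\one_{\{Z_{(j-1)h}=k,\ Z_{jh}=l\}}\,e^{\ii u\Delta_jX}.
\]
Define $\widetilde\Phi$ in the same way from the indices $j\le n/2$. Let $\widehat Q$ minimize $\|\widehat\Phi(0)-e^{hQ'}\|$ over $Q'\in\mathcal Q$. Undefined statistics are set to zero.

Under (C), the sample read backwards follows the same model with the time-reversed chain. That chain has the reversed graph and the same exit rates, and it satisfies Assumption~\ref{ass:Q} with a larger $K$. When constructing estimators under (C), we may therefore assume that $d=d_i$.

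\subsection{Two variance estimators}
The first estimator inverts the matrix exponential at one frequency $U\ge1$. Let $(\check Q,\check\psi)$ minimize
\[
\big\|\widehat\Phi(U)-e^{h(Q'+\diag\psi)}\big\|
\quad\text{over }Q'\in\mathcal Q,\ \Re\psi_k\le0,\ |\psi_k|\le4KU^2,
\]
and put $\check a_i^2(U)=-2U^{-2}\Re\check\psi_i$.

The second estimator uses the switches. When $\bar a^2\le1/(2K)$, define
\begin{equation}\label{eq:gamma}
\gamma_0=1,\qquad \gamma_k=\frac2{a_k^2-a_0^2}\sum_{l:\,d_l=d_k-1}\gamma_l\,q_{lk}\quad(k\ge1).
\end{equation}
Then $\gamma_k\asymp1$. These numbers govern the first row of $\Phi$ at high frequencies.

\begin{prop}[Polynomial decay of the switching entries]\label{prop:decay}
Suppose that $\bar a^2\le1/(2K)$. There is a constant $u_*$ such that, for $u\ge u_*$ and $k\in S$,
\[
\Phi_{00}(u)=e^{hF_{00}(u)}\{1+O(hu^{-2})\},\qquad
u^{2d_k}\Phi_{0k}(u)=\{\gamma_k+\zeta_k(u)\}\,\Phi_{00}(u),
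\]
where $|\zeta_k(u)|\lesssim1$ and $|\Re\zeta_k(u)|\lesssim u^{r-2}+e^{-chu^2}$.
\end{prop}

Write $\langle f,g\rangle=U^{-1}\Re\int_U^{2U}f(u)\overline{g(u)}\,du$ and $\|f\|_U^2=\langle f,f\rangle$. Solving \eqref{eq:gamma} for $a_i^2$ suggests
\begin{equation}\label{eq:switch}
\widehat\gamma_k=\frac{\langle u^{2d_k}\widehat\Phi_{0k},\widetilde\Phi_{00}\rangle}{\langle\widehat\Phi_{00},\widetilde\Phi_{00}\rangle},
\qquad
\widetilde a_i^2(U)=-\frac{2\log|\widehat\Phi_{00}(U)|}{hU^2}
+\frac2{\widehat\gamma_i}\sum_{l:\,d_l=d-1}\widehat\gamma_l\,\widehat q_{li}.
\end{equation}
The weight $\widetilde\Phi_{00}$ cancels the unknown phase of the quiet regime. This allows averaging over a whole band of frequencies, which lowers the variance. For a small constant $\delta>0$, the final estimator is
\begin{equation}\label{eq:final}
\widehat a_{i,n}^2=
\begin{cases}
\check a_i^2\big(\delta^2U_n\vee h^{-1/2}\big)&\text{if }U_n^{4-2r}\le4n\,e^{-\delta^3hU_n^2},\\[2pt]
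\widetilde a_i^2(\delta U_n)&\text{otherwise.}
\end{cases}
\end{equation}

\subsection{The minimax rate for the variance}

\begin{thm}[Minimax rate]\label{thm:main}
Let $h_n\in(0,1]$ and $\bar a_n\in[0,1]$ be any sequences with $T_n\to\infty$. The minimax rate for $a_i^2$ over $\mathcal P_n^{\rm C}$ is $\eps_n=U_n^{r-2}$, where $U_n$ solves \eqref{eq:rate}. More precisely, for every sufficiently small $\delta$,
\[
\widehat a_{i,n}^2-a_i^2=O_p(\eps_n),
\]
and there is $c>0$ such that, for all $n\ge3$,
\[
\inf_{\widehat a^2}\ \sup_{\Pb\in\mathcal P_n^{\rm C}}\Pb\big(|\widehat a^2-a_i^2|\ge c\,\eps_n\big)\ge\tfrac14 .
\]
The lower bound holds even if $Q$, the drift and all regimes other than $i$ are known.
\end{thm}

\begin{cor}[Polynomial meshes]\label{cor:rates}
Let $h\asymp n^{-\kappa}$ with $0\le\kappa<1$, and let $\bar a$ be fixed.
\begin{enumerate}[label=\rm(\roman*)]
\item If $\kappa\ge1/(2-r)$, then $\eps_n\asymp n^{-1/2}$.
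\item If $1/(d+2-r)\le\kappa<1/(2-r)$, then $\eps_n\asymp(h/\log n)^{(2-r)/2}$.
\item If $\kappa<1/(d+2-r)$, then for $n\ge n(\bar a)$,
\[
\eps_n\asymp\Big(\frac{h^{d-1/2}}n\Big)^{\frac{2-r}{4d+3-2r}}
+\Big(\frac h{\log n}\Big)^{\frac{2-r}\rho}
+\Big(\frac{\bar a^2h}{\log n}\Big)^{\frac{2-r}2}.
\]
The middle term is absent when $\rho=0$.
\end{enumerate}
\end{cor}

\begin{rem}[The cost of dropping switches]\label{rem:drop}
Let $U_n'$ solve \eqref{eq:rate} without its second term. No estimator based on the switch-free intervals improves on $(U_n')^{r-2}$; see the end of the proof of Theorem~\ref{thm:main}. In case {\rm(iii)} this bound is of order $(h/\log n)^{(2-r)/2}$. When $nh^2\to0$, the switch-free intervals coincide, with probability tending to one, with those having equal endpoint labels.

Equation \eqref{eq:rate} also shows that $\eps_n\asymp n^{-1/2}$ if and only if $nh^{2-r}$ is bounded. For $r\ge1$ this contradicts $T_n\to\infty$. A structural condition such as local stability is therefore indispensable for the $\sqrt n$ rate in \citet{Cheng2026a}.
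\end{rem}

The same estimator tolerates a state-dependent drift, which does not have to be estimated.

\begin{thm}[Unknown state-dependent drift]\label{thm:drift}
Let $r>1$ and $d=d_i$. Suppose that $U_n\ge n^{\eta_0}$ for some $\eta_0>0$. Suppose also that $h_nU_n\le n^{-\eta_0}$, or else restrict the class to models in which $b(\cdot,0)$ is constant. Then $\eps_n$ is the minimax rate for $a_i^2$ over $\mathcal P_n^{\rm S}$, and \eqref{eq:final} attains it for every sufficiently small $\delta$.
\end{thm}

The identity $d=d_i$ holds whenever $G$ is symmetric. Both conditions on $U_n$ hold for $h\asymp n^{-\kappa}$, $0<\kappa<1$, if $\rho>1$ or if $\bar a>0$ is fixed. The alternative covers a fixed mesh with $\bar a=\rho=0$, for example mean-reverting regimes interrupted by periods of rest.

\subsection{L\'evy densities and unlabelled data}
Let $B$ be a compact interval of positive length, and let $B'\supset B$ be a bounded open interval whose closure excludes $0$. Let $\alpha>0$. The class $\mathcal P^\alpha$ consists of the laws in $\mathcal P_n^{\rm C}$, with $\bar a=\rho=0$, such that $\int z^2\nu_k(dz)\le K$ for all $k$ and $\nu_i$ has a density $s_i$ on $B'$ with $\alpha$-H\"older norm at most $K$.

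\begin{thm}[L\'evy density]\label{thm:density}
There is $h_0>0$, depending only on $G,K,r$, with the following property. For every fixed $h\le h_0$, the minimax rate for $s_i$ in $L^2(B)$ over $\mathcal P^\alpha$ is
\[
n^{-\alpha/(2\alpha+4d+5)} .
\]
\end{thm}

\begin{cor}[No labels]\label{cor:hidden}
Let $m=1$ and fix $h\le1$. Restrict $\mathcal P_n^{\rm C}$ to $a_0=b_0=0$ and $\nu_0=0$. If only $(X_{jh})_{j\le n}$ is observed, the minimax rate for $a_1^2$ is still $n^{-(2-r)/(7-2r)}$.
\end{cor}

\begin{rem}[Scope]
The tuning uses the class parameters, including $G$. We do not treat adaptation, limit distributions, or several regimes without a Brownian part. Theorem~\ref{thm:drift} does not cover the logarithmic rates, or a state-dependent drift in the quiet regime at a fixed mesh.
\end{rem}

\section{Proofs}\label{sec:proofs}

We begin with the deterministic expansion. The upper bounds then use Lemmas~\ref{lem:emp}--\ref{lem:smooth}. Both lower bounds rest on the information inequality in Lemma~\ref{lem:info}.

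\subsection{Proof of Proposition~\ref{prop:decay}}
\begin{proof}
We identify the leading terms, bound the size of each entry, and then estimate the remainders by induction on $d_k$.

\proofstep{Step 1: leading terms}
Put $\Lambda_k=F_{00}-F_{kk}$. For $k\ge1$, \eqref{eq:Psi} gives
\[
\Lambda_k=\tfrac12(a_k^2-a_0^2)u^2(1+\xi_k),\qquad
|\Re\xi_k|\lesssim u^{r-2},\qquad|\xi_k|\lesssim u^{(r\vee1)-2}.
\]
For large $u_*$ we have $|\xi_k|\le1/2$, and hence $\Re\Lambda_k\ge cu^2$. Define
\begin{equation}\label{eq:Gamma}
\Gamma_0=1,\qquad\Gamma_k=\Lambda_k^{-1}\sum_{l:\,d_l=d_k-1}\Gamma_l\,q_{lk}.
\end{equation}
Both $\gamma_k$ and $u^{2d_k}\Gamma_k$ are sums over the shortest paths from $0$ to $k$. Corresponding terms differ by a product of factors $(1+\xi_l)^{-1}$. Since $|\xi_l|^2\lesssim u^{r-2}$,
\begin{equation}\label{eq:Gammagamma}
\big|\Re(u^{2d_k}\Gamma_k)-\gamma_k\big|\lesssim u^{r-2},\qquad
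\big|u^{2d_k}\Gamma_k-\gamma_k\big|\lesssim u^{(r\vee1)-2}.
\end{equation}

\proofstep{Step 2: size of the entries}
The matrix $Y(t)=e^{t(F-F_{00}I)}$ is bounded on $[0,1]$, because the diagonal of $F-F_{00}I$ has nonpositive real part. Its row $y_k=Y_{0k}$ solves
\[
y_k'=-\Lambda_ky_k+\sum_{l\ne k}y_lq_{lk},\qquad y_k(0)=\one_{\{k=0\}} .
\]
For $k\ge1$, variation of constants gives $\sup_t|y_k|\lesssim u^{-2}\sum_{l\ne k}q_{lk}\sup_t|y_l|$. An edge $l\to k$ forces $d_l\ge d_k-1$. Induction on $p$ therefore gives $\sup_t|y_k|\lesssim u^{-2(p\wedge d_k)}$, so $\sup_t|y_k|\lesssim u^{-2d_k}$. Since $\Lambda_0=0$, it follows that $y_0(t)=1+O(tu^{-2})$. This is the first assertion.

\proofstep{Step 3: remainders}
Put $e_k=y_k-\Gamma_k$. For $k\ge1$, \eqref{eq:Gamma} and Step~2 yield
\[
e_k'=-\Lambda_ke_k+\sum_{l:\,d_l=d_k-1}e_lq_{lk}+O(u^{-2d_k}),\qquad e_k(0)=-\Gamma_k .
\]
Apply variation of constants and induction on $d_k$, halving $c$ at each level. This gives
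\begin{equation}\label{eq:ek}
|e_k(t)|\lesssim u^{-2d_k}\big(u^{-2}+e^{-ctu^2}\big),\qquad t\le1 .
\end{equation}
Enlarge $u_*$ so that $|y_0-1|\le1/2$. Since $\Phi_{0k}/\Phi_{00}=y_k(h)/y_0(h)$, the second assertion follows from \eqref{eq:Gammagamma} and \eqref{eq:ek}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Steps 1--3 treat the two branches of \eqref{eq:final}. Steps 4--6 prove the lower bound. Throughout,
\[
x_n=hU_n^2,\qquad \Sigma_n=h^d(1+x_n)^{1/2-2d}e^{-h\lambda(U_n)},\qquad\text{so that}\quad \eps_n^{-2}=n(e^{-x_n}+\Sigma_n).
\]

\proofstep{Step 1: the first branch}
Here $n^{-1/2}\le2\eps_ne^{-\delta^3x_n/2}$ and $U=\delta^2U_n\vee h^{-1/2}$. By \eqref{eq:Psi}, the true pair $(Q,\Psi(U))$ is admissible in the minimization. The fitted matrix is therefore within $2\|\widehat\Phi(U)-\Phi(U)\|$ of $\Phi(U)$. Lemma~\ref{lem:stab} with $L=4KU^2$, together with \eqref{eq:Psi}, gives
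\begin{equation}\label{eq:first}
|\check a_i^2(U)-a_i^2|\lesssim U^{r-2}+\frac{e^{16KhU^2}}{hU^2}\,\|\widehat\Phi(U)-\Phi(U)\| .
\end{equation}
The norm is $O_p(n^{-1/2})$ by Lemma~\ref{lem:emp}. Also $1\le hU^2\le1+\delta^4x_n$. If $32K\delta\le1$, the right-hand side is $O_p(\eps_n)$.

\proofstep{Step 2: scales in the second branch}
Now $\Sigma_n>3e^{-\delta^3x_n}\ge3e^{-x_n}$. On the other hand, $\Sigma_n\le\min\{1,U_n^{-2},e^{-\bar a^2x_n}\}$. Hence
\begin{equation}\label{eq:branch}
x_n>\delta^{-3},\qquad e^{-\delta^3x_n}<U_n^{-2},\qquad\bar a^2<\delta^3,\qquad\eps_n^{-2}\le\tfrac43n\Sigma_n .
\end{equation}
Put $U=\delta U_n$, so that $U^2\ge hU^2>1/\delta$. For small $\delta$, Proposition~\ref{prop:decay} applies on $[U,2U]$, and $e^{-chU^2}\le U_n^{-2}$.

We have $\lambda(U)\le\delta^\rho\lambda(U_n)$ if $\rho>0$, and $\lambda(U)\le\delta^2\lambda(U_n)+1$ if $\rho=0$. Fix $\eta\in(0,1/2]$. For small $\delta$, \eqref{eq:Psi} and the proposition give
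\begin{equation}\label{eq:An}
A_n:=\sup_{U\le u\le2U}|\Phi_{00}(u)|^{-2}\lesssim e^{Ch\lambda(U)}\lesssim e^{\eta h\lambda(U_n)} .
\end{equation}
Put $v_n^2=(hU^2)^{2d-1/2}/(nh^d)$. Then
\begin{equation}\label{eq:vn}
n^{-1/2}\le T_n^{-1/2}\le v_n,\qquad A_nv_n\lesssim(n\Sigma_n)^{-1/2}\lesssim\eps_n .
\end{equation}

\proofstep{Step 3: error of the switching estimator}
The entries of $\widehat\Phi$, $\widetilde\Phi$ and $\Phi$ are bounded by one. Lemma~\ref{lem:emp} and \eqref{eq:vn} therefore give
\[
\langle\widehat\Phi_{00},\widetilde\Phi_{00}\rangle=\|\Phi_{00}\|_U^2+O_p(n^{-1/2})=\|\Phi_{00}\|_U^2\{1+o_p(1)\}.
\]
Let $1\le d_k\le d$. In the same way, Proposition~\ref{prop:decay} gives
\begin{equation}\label{eq:num}
\langle u^{2d_k}\widehat\Phi_{0k}-\gamma_k\widehat\Phi_{00},\widetilde\Phi_{00}\rangle
=M_k+\langle\zeta_k\Phi_{00},\Phi_{00}\rangle+O_p(n^{-1/2}),
\end{equation}
where $M_k=\langle u^{2d_k}(\widehat\Phi_{0k}-\Phi_{0k}),\widetilde\Phi_{00}\rangle$. The middle term involves only $\Re\zeta_k$, so it is $O(\eps_n\|\Phi_{00}\|_U^2)$.

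To bound $M_k$, put
\[
H(y)=\frac1U\int_U^{2U}u^{2d_k}e^{\ii uy}\,\overline{\widetilde\Phi_{00}(u)}\,du .
\]
This function depends only on the first half of the sample, and $\int|H|^2\lesssim U^{4d_k-1}$ by Plancherel's identity. The quantity $N_0M_k$ is the sum, over $j>n/2$, of the conditionally centred variables
$\Re H(\Delta_jX)\one_{\{Z_{(j-1)h}=0,\,Z_{jh}=k\}}$.
By Lemma~\ref{lem:smooth}(a), each has conditional variance at most
\[
Ch^{d_k-1/2}U^{4d_k-1}=C(hU^2)^{2d_k-1/2}h^{-d_k}\le Cnv_n^2 .
\]
Thus $M_k=O_p(v_n)$. Dividing \eqref{eq:num} by the denominator gives $\widehat\gamma_k-\gamma_k=O_p(\eps_n+A_nv_n)=O_p(\eps_n)$. Also $\widehat\gamma_0=1$, and $\widehat Q-Q=O_p(T_n^{-1/2})=O_p(\eps_n)$.

Finally, $\widehat\Phi_{00}(U)/\Phi_{00}(U)=1+O_p(\eps_n)$ and $hU^2\ge1$. By Proposition~\ref{prop:decay} and \eqref{eq:Psi}, the logarithmic term in \eqref{eq:switch} equals $a_0^2+O_p(\eps_n)$. Since $\gamma_i\asymp1$, \eqref{eq:gamma} gives $\widetilde a_i^2(U)-a_i^2=O_p(\eps_n)$.

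\proofstep{Step 4: two hypotheses}
It suffices to find two laws in the class whose values of $a_i^2$ differ by $\eps\gtrsim\eps_n$ and whose squared Hellinger distance $\mathsf H^2=\int(\sqrt{d\Pb}-\sqrt{d\Pb'})^2$ is at most $1/4$. Their total variation distance is then at most $1/2$. Take zero drift and $q_{kl}=1/K$ on the edges. Let the regimes other than $0$ and $i$ be standard Brownian motions.

If $x_n\le1$, then $\eps_n\lesssim n^{-1/2}$. Use no jumps and $a_i^2\in\{1,1+\eps\}$ with $\eps=c_0n^{-1/2}$. Given the path of $Z$, the increments are independent centred Gaussian variables whose variances change by a factor at most $1+\eps$. Hence $\mathsf H^2\lesssim n\eps^2=c_0^2$, and a small $c_0$ suffices.

Now let $x_n>1$. As in \citet{JR2014}, we exchange variance for small jumps. We add a Gaussian window so that the perturbation can be compared with Gaussian densities. For $C_1\ge4$ and a small $c_0$, put
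\[
U=C_1U_n,\qquad\eps=c_0U^{r-2},\qquad s=h/16,\qquad
\mathsf k(z)=\omega_U(z)e^{-z^2/(2s)},\qquad g=\tfrac12\eps\,\mathsf k''.
\]
Since $sU^2\ge1$, rescaling gives $\int|z|^p|g|\lesssim\eps U^{2-p}$ for $0\le p\le2$. For $\theta\in[0,1]$, let
\[
a_i^2=1+\theta\eps,\qquad\nu_i(dz)=(|g|-\theta g)(z)\,dz,\qquad
a_0=\bar a,\qquad\nu_0(dz)=U^\rho\varphi_{U^{-2}}(z)\,dz .
\]
If $\rho=0$, take $\nu_0=0$ instead. For small $c_0$, these models belong to the class and satisfy the conditions of Lemma~\ref{lem:info}. In its notation,
\[
G_v=\tfrac12\eps\,(\varphi_v-\mathsf k*\varphi_v)'' .
\]

\proofstep{Step 5: weighted norms of the perturbation}
Put $\beta=s/(s+v)$. Completing the square gives
\[
\varphi_v(y-z)\,e^{-z^2/(2s)}=\sqrt\beta\,e^{-y^2/(2(s+v))}\,\varphi_{\beta v}(\beta y-z).
\]
Integrate this identity against $\delta_0(dz)-\omega_U(z)\,dz$. We obtain
\[
(\varphi_v-\mathsf k*\varphi_v)(y)=\sqrt\beta\,e^{-y^2/(2(s+v))}f(\beta y),
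\]
where $f$ has Fourier transform $\{1-\chi(u/U)\}e^{-\beta vu^2/2}$. This transform vanishes on $[-U,U]$, so
\[
\|f^{(p)}\|_{L^2}^2\lesssim(\beta v)^{-p-1/2}e^{-\beta vU^2/2},\qquad p=0,1,2 .
\]
The square of the $p$th derivative of the Gaussian factor is at most $Cv^{-p}e^{-3y^2/(4(s+v))}$. Leibniz's rule now gives
\begin{equation}\label{eq:Gv}
\|G_v\|_{\varphi_{\bar v}}^2=\int\frac{G_v^2}{\varphi_{\bar v}}
\lesssim\eps^2\,\bar v^{1/2}\beta^{-1/2}v^{-5/2}e^{-\beta vU^2/2}
\qquad\text{whenever }\bar v\ge\tfrac23(s+v).
\end{equation}

If $v>h/8=2s$, take $\bar v=v$ and use $\beta v\ge2s/3$. Condition (i) of Lemma~\ref{lem:info} then holds with $A^2=C\eps^2e^{-hU^2/48}$.

If $v\le h/8$, take $\bar v=h/4$ and use $\beta\ge1/3$. Let $\sigma$ and $\tau$ be the times spent outside regime $0$ and in regime $i$. Let $\mathcal N$ be the number of jumps made in regime $0$. Then $\tau\le\sigma\le h/8$ and $v\ge\sigma+\bar a^2(h-\sigma)+\mathcal N/U^2$. Hence
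\[
\tau\|G_v\|_{\varphi_{h/4}}\lesssim\eps h^{1/4}\sigma^{-1/4}
\exp\Big\{-\frac{\sigma U^2+\bar a^2(h-\sigma)U^2+\mathcal N}{12}\Big\}.
\]
For $\rho>0$, given $Z$, the variable $\mathcal N$ is Poisson with mean $(h-\sigma)U^\rho$. For $\rho=0$, the factor $e^{-chU^\rho}$ is bounded below. In both cases condition (ii) holds with
\[
w(x)=C\eps h^{1/4}x^{-1/4}e^{-xU^2/12}e^{-ch\lambda(U)} .
\]

\proofstep{Step 6: the Hellinger distance}
We have $\int_0^\infty w(x)x^{d-1}dx\lesssim\eps h^{1/4}U^{1/2-2d}e^{-ch\lambda(U)}$. Lemma~\ref{lem:info} yields
\[
\mathsf H^2\lesssim n\eps^2\big\{e^{-hU^2/48}+h^d(hU^2)^{1/2-2d}e^{-2ch\lambda(U)}\big\},
\]
with constants that do not depend on $C_1$ or $c_0$. For large $C_1$, the braces are at most $C(e^{-x_n}+\Sigma_n)$. Thus $\mathsf H^2\lesssim\eps^2\eps_n^{-2}\le c_0^2$. A small $c_0$ completes the proof.

For Remark~\ref{rem:drop}, repeat Steps 4--6 with $U_n'$ in place of $U_n$. A switch-free increment depends on $\theta$ only if it lies in regime $i$, and then $v\ge h$. Only the term $nA^2$ arises.
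\end{proof}

\subsection{Proof of Corollary~\ref{cor:rates}}
\begin{proof}
Let $U'$ and $U''$ solve \eqref{eq:rate} with only its first term and only its second term. Both terms decrease in $U$, so $U_n\asymp U'\vee U''$. In case (i), $U'\asymp n^{1/(4-2r)}$. Otherwise $hU'^2\asymp\log n$. In cases (i) and (ii),
$(U'')^{4-2r}\le nh^d\lesssim n\wedge h^{r-2}$, so $U''\lesssim U'$.

In case (iii), put $V=(nh^{1/2-d})^{1/(4d+3-2r)}$. It exceeds $h^{-1/2}$ by a power of $n$. Hence $hU''^2\to\infty$ and
\[
(V/U'')^{4d+3-2r}\asymp e^{h\lambda(U'')}.
\]
If $h\lambda(V)$ is bounded, then $U''\asymp V$. Otherwise $h\lambda(V)$ grows like a power of $n$, and $h\lambda(U'')\asymp\log n$. For fixed $\bar a>0$, the ratio $h\lambda(U'')/\log n$ tends to $1-\kappa(d+2-r)$, which does not involve $\bar a$. So $U''$ is of the order of the smallest of $V$, $(\log n/h)^{1/\rho}$ and $(\log n/(\bar a^2h))^{1/2}$. In particular $U''\gtrsim U'$.
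\end{proof}

\subsection{Proof of Theorem~\ref{thm:drift}}
\begin{proof}
The laws used in the lower bound have zero drift and $\int z^2\nu_k\le1$. They therefore lie in $\mathcal P_n^{\rm S}$, and only the upper bound needs proof. We compare $\Phi^x$ with $\Phi$, extend the high-frequency expansion, and then revisit the two branches. Put
\[
g_k(x)=b(x,k)-b_k,\qquad R(x)=1+\max_k|b(x,k)| .
\]
By (S), $n^{-1}\sum_{j<n}R(X_{jh})=O_p(1)$. Fix $0<\eta<\min\{\eta_0(r-1),1/2\}$, so that
\begin{equation}\label{eq:eta}
n^\eta/U_n\le\eps_n .
\end{equation}

\proofstep{Step 1: the first branch}
Couple $X$ with the process that has drifts $b_k$ and the same noise. Their increments over $[0,h]$ differ by $\int_0^hg_{Z_t}(X_t)\,dt$. By Lemma~\ref{lem:smooth}(b),
\begin{equation}\label{eq:couple}
\|\Phi^x(h,u)-\Phi(u)\|\lesssim huR(x).
\end{equation}
With Lemma~\ref{lem:emp}, the norm in \eqref{eq:first} becomes $O_p(n^{-1/2}+hU)$. In this branch $e^{\delta^3x_n}\le4n$, so $e^{16KhU^2}\lesssim n^{16K\delta}\le n^\eta$ for small $\delta$. The additional error is $O_p(n^\eta/U)=O_p(\eps_n)$.

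\proofstep{Step 2: expansion with drift}
Consider the second branch, and let $u\in[U,2U]$ with $U=\delta U_n$. Dynkin's formula gives
\begin{equation}\label{eq:dynkin}
\partial_t\Phi^x_{0k}=F_{kk}\Phi^x_{0k}+\sum_{l\ne k}\Phi^x_{0l}q_{lk}
+\ii u\,\E_{x,0}\big[g_k(X_t)e^{\ii u(X_t-x)};Z_t=k\big].
\end{equation}
By Lemma~\ref{lem:smooth}(b), $|\Phi^x_{0l}|\lesssim R(x)u^{-2d_l}$, and the last term is $O(R(x)u^{1-2d_k})$. Put $e_k=\Phi^x_{0k}-\Gamma_k\Phi^x_{00}$, so that $e_0=0$. Subtract $\Gamma_k$ times the equation for $k=0$ from \eqref{eq:dynkin}. The multiples of $\Phi^x_{00}$ cancel by \eqref{eq:Gamma}, which leaves
\[
e_k'=F_{kk}e_k+\sum_{l:\,d_l=d_k-1}e_lq_{lk}+O\big(R(x)u^{1-2d_k}\big),\qquad e_k(0)=-\Gamma_k .
\]
Here $\Re F_{kk}\le-cu^2$ for $k\ge1$. The induction that proved \eqref{eq:ek} gives
$|e_k(h)|\lesssim R(x)u^{-2d_k}(u^{-1}+e^{-chu^2})$. Using \eqref{eq:Gammagamma}, \eqref{eq:branch} and $r>1$, we conclude that, for small $\delta$,
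\begin{equation}\label{eq:exp-drift}
\big|u^{2d_k}\Phi^x_{0k}(h,u)-\gamma_k\Phi^x_{00}(h,u)\big|\lesssim\eps_n|\Phi^x_{00}(h,u)|+R(x)/U .
\end{equation}
We also have
\begin{equation}\label{eq:00}
|\Phi^x_{00}(h,u)-\Phi_{00}(u)|\lesssim n^{-\eta_0}R(x).
\end{equation}
If $hU_n\le n^{-\eta_0}$, this is \eqref{eq:couple}. If $g_0=0$, then \eqref{eq:dynkin} and Proposition~\ref{prop:decay} show that both terms equal $e^{hF_{00}}+O(R(x)u^{-2})$.

\proofstep{Step 3: the second branch}
By \eqref{eq:branch}, $e^{h\lambda(U_n)}\lesssim n$. Thus $A_n\lesssim n^\eta$ by \eqref{eq:An}. Let $\overline\Phi$ be the average of conditional means defined in Lemma~\ref{lem:emp}. By that lemma and \eqref{eq:00}, each of $\widehat\Phi_{00}$, $\widetilde\Phi_{00}$ and $\overline\Phi_{00}$ differs from $\Phi_{00}$ by $o_p(1/A_n)$. This holds in $\|\cdot\|_U$ and at $u=U$. The denominator of $\widehat\gamma_k$ is therefore still $\|\Phi_{00}\|_U^2\{1+o_p(1)\}$.

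Centre $M_k$ at $\overline\Phi_{0k}$ instead of $\Phi_{0k}$. Its variance bound is unchanged, because Lemma~\ref{lem:smooth}(a) also holds under (S). Averaging \eqref{eq:exp-drift} over the starting points, and using \eqref{eq:00}, bounds the left-hand side of \eqref{eq:num} by
\[
O_p\big(v_n+\eps_n\|\Phi_{00}\|_U^2+1/U\big).
\]
By \eqref{eq:vn} and \eqref{eq:eta}, $\widehat\gamma_k-\gamma_k=O_p(\eps_n)$. By \eqref{eq:couple}, the logarithmic term in \eqref{eq:switch} acquires the additional error $O_p(A_nhU/(hU^2))=O_p(\eps_n)$. The rest of the proof is unchanged.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:density}}
\begin{proof}
We recover $\Psi_i$ exactly from the leading eigenvector of $\Phi$ and apply a spectral cutoff. The first device is in the spirit of \citet{GHR2004}, and the second follows \citet{BR2006}. Put $U=n^{1/(2\alpha+4d+5)}$.

\proofstep{Step 1: an inversion formula}
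Let $Y$ be as in the proof of Proposition~\ref{prop:decay}, and let $E_{00}$ be the projection on coordinate $0$. For $k\ge1$, the equation $Y'=(F-F_{00}I)Y$ gives $|Y_{kl}(h)|\lesssim u^{-2}+e^{-chu^2}$. Together with the bounds for row $0$, this gives
\[
\|e^{-hF_{00}(u)}\Phi(u)-E_{00}\|\le\tfrac1{10}\qquad\text{for }u\ge u_0:=C_2h^{-1/2},
\]
if $C_2$ is large. Also $|e^{hF_{00}}|\asymp1$, since $\bar a=\rho=0$. Hence $\Phi(u)$ has a simple dominant eigenvalue, uniformly separated from the other eigenvalues and from zero. Let $\ell$ be its left eigenvector with $\ell_0=1$. The vector $\ell$ is bounded. The eigenvalue and $\ell$ are Lipschitz functions of the matrix in a neighbourhood of fixed radius.

Since $F$ commutes with $\Phi$, we have $\ell F=\mu\ell$, where $e^{h\mu}$ is the dominant eigenvalue. Coordinate $0$ gives $\mu=F_{00}+O(1)$. Coordinate $k\ge1$ gives $(\Lambda_k+O(1))\ell_k=\sum_{l\ne k}\ell_lq_{lk}$. Induction yields first $|\ell_k|\lesssim u^{-2d_k}$ and then $u^{2d_k}\ell_k\to\gamma_k$ as $u\to\infty$, uniformly over the class and over $h$. After enlarging $C_2$,
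\begin{equation}\label{eq:invert}
|\ell_i|\gtrsim u^{-2d},\qquad\Psi_i(u)=\mu-\frac{(\ell Q)_i}{\ell_i},\qquad\Big|\frac{(\ell Q)_i}{\ell_i}\Big|\lesssim u^2\qquad(u\ge u_0).
\end{equation}
By \eqref{eq:Psi}, we can choose $h_0$ so that $h(\max_k|\Im\Psi_k(u)|+\|Q\|)\le1$ for $0\le u\le u_0$ and $h\le h_0$. For such $u$, the matrices $hF(u)$ lie in a compact set of matrices whose eigenvalues satisfy $|\Im z|\le1$. Thus $hF(u)$ is the principal logarithm of $\Phi(u)$, and this logarithm is uniformly Lipschitz near $\Phi(u)$.

\proofstep{Step 2: the estimator}
For $0\le u<u_0$, put $\widehat\Psi_i(u)=(h^{-1}\log\widehat\Phi(u)-\widehat Q)_{ii}$. For $u_0\le u\le2U$, use \eqref{eq:invert} with $\widehat Q$ and the dominant eigenpair of $\widehat\Phi(u)$. Here $h\widehat\mu$ is the continuous logarithm of the eigenvalue that is principal at $u_0$. Extend $\widehat\Psi_i$ to negative $u$ by conjugation, and set
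\[
\widehat s_i(z)=\frac1{2\pi}\int e^{-\ii uz}\,\widehat\Psi_i(u)\,\chi(u/U)\,du .
\]

The increments have bounded second moments. So the martingale sums $N_k(\widehat\Phi_{kl}-\Phi_{kl})(u)$ and their $u$-derivatives have second moments $O(n)$. The Sobolev inequality on unit intervals gives
\[
\sup_{|u|\le2U}\|\widehat\Phi(u)-\Phi(u)\|=O_p\big(\sqrt{U/n}\big)=o_p(U^{-2d}).
\]
With probability tending to one, $\widehat\Psi_i$ is therefore well defined, its logarithm follows the true branch, and $|\widehat\ell_i|\ge|\ell_i|/2$. On this event Step~1 gives
\[
|\widehat\Psi_i(u)-\Psi_i(u)|\lesssim(1+|u|)^{2d+2}\big\{\|\widehat\Phi(u)-\Phi(u)\|+\|\widehat Q-Q\|\big\},\qquad|u|\le2U .
\]
Let $s_{i,U}$ be defined like $\widehat s_i$, with $\Psi_i$ in place of $\widehat\Psi_i$. Plancherel's identity and Lemma~\ref{lem:emp} give $\|\widehat s_i-s_{i,U}\|_{L^2}^2=O_p(U^{4d+5}/n)=O_p(U^{-2\alpha})$.

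\proofstep{Step 3: bias}
Let $\mathcal A_i$ be the generator with symbol $\Psi_i$. Then $s_{i,U}(z)=\mathcal A_i[\omega_U(\cdot-z)](0)$. Take $\phi\in C_c^\infty(B')$ equal to one near $B$. For $z\in B$, the function $(1-\phi)\omega_U(\cdot-z)$ and its first two derivatives are uniformly $O(U^{-\alpha})$, since $\omega$ is a Schwartz function. Its contribution is therefore $O(U^{-\alpha})$. The remaining part contributes $\omega_U*(\phi s_i)(z)$. This equals $s_i(z)+O(U^{-\alpha})$, because $\int\omega=1$ and all other moments of $\omega$ vanish. The upper bound follows.

\proofstep{Step 4: lower bound}
Let $X$ be constant in regime $0$, and let $a_k=1$ for $k\ge1$. Only regime $i$ has jumps. Put $M=2d+3$ and take a nonzero $g\in C_c^\infty(0,1)$. Choose $L\asymp U$ points $z_p$ such that the functions
\[
g_p(z)=c_0U^{-\alpha}g^{(M)}\big(U(z-z_p)\big)
\]
have disjoint supports in $B$. For $\iota\in\{0,1\}^L$, give regime $i$ the L\'evy density $c\varphi_1+\sum_p\iota_pg_p$. Choose $b_i$ so that this regime is Brownian motion plus a compound Poisson process. For small $c,c_0$ and large $n$, these models lie in $\mathcal P^\alpha$.

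Interpolate linearly between two vectors $\iota$ that differ only in coordinate $p$. Lemma~\ref{lem:info} applies with $v=\sigma$ and
\[
G_v=g_p*\varphi_v=c_0U^{-\alpha-M}\,g\big(U(\cdot-z_p)\big)*\varphi_v^{(M)} .
\]
For $h/8<v\le h$, the norms $\|\varphi_v^{(M)}(\cdot-z)\|_{\varphi_v}$ are bounded over $z\in B$. We may thus take $A=Cc_0U^{-\alpha-M-1}$.

For $v\le h/8$, use $e^{y^2/h}\le e^{2z^2/h}e^{2(y-z)^2/h}$ and $\int|\varphi_v^{(j)}(y)|e^{2y^2/h}dy\lesssim v^{-j/2}$. Young's inequality, applied to both expressions for $G_v$, gives
\[
\|G_v\|_{\varphi_{h/4}}\lesssim c_0U^{-\alpha-1/2}(1+vU^2)^{-M/2}.
\]
Since $\tau\le\sigma$, we may take $w(x)=Cc_0U^{-\alpha-5/2}(1+xU^2)^{1-M/2}$. Lemma~\ref{lem:info} then gives
\[
\mathsf H^2\lesssim c_0^2\,nU^{-2\alpha-4d-5}=c_0^2 .
\]
For small $c_0$, neighbouring laws are within $1/2$ in total variation. By Assouad's lemma \citep[Theorem~2.12]{Tsy2009}, any estimator of $\iota$ has expected Hamming error at least $L/4$ for some $\iota$. Its error is then at least $L/8$ with probability at least $1/8$. Apply this to the hypothesis nearest in $L^2(B)$ to a given density estimator. Since $L\|g_p\|_{L^2}^2\asymp U^{-2\alpha}$, the lower bound follows.
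\end{proof}

\subsection{Proof of Corollary~\ref{cor:hidden}}
\begin{proof}
For $\bar a=\rho=0$, the lower bound in Theorem~\ref{thm:main} uses a motionless regime $0$. It remains valid when the labels are removed.

Almost surely, $\Delta_jX=0$ exactly when $Z$ stays at $0$ throughout the interval. One zero increment has probability $\pi_0e^{-hq_0}$, and two successive ones have probability $\pi_0e^{-2hq_0}$, where $\pi_0=q_1/(q_0+q_1)$. The corresponding frequencies therefore estimate $q_0$ and $q_1$ at rate $n^{-1/2}$.

After a zero increment, the next interval starts in regime $0$. The nonzero part of its law has Fourier transform $e^{-hq_0}\{y_0(h)+y_1(h)-1\}$. It has a bounded density, because $\E_0[\sigma^{-1/2};\sigma>0]\lesssim1$ by Lemma~\ref{lem:path}. From $y_0'=q_1y_1$ and \eqref{eq:ek},
\[
y_0(h)+y_1(h)-1=(1+hq_1)\Gamma_1+O(u^{-4}).
\]
Average $\one_{\{\Delta_jX\ne0\}}U^{-1}\int_U^{2U}u^2\cos(u\Delta_jX)\,du$ over the indices $j$ with $\Delta_{j-1}X=0$. By \eqref{eq:Gammagamma} and the Plancherel bound used for $M_k$, this average equals
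\[
2q_0e^{-hq_0}(1+hq_1)\,a_1^{-2}+O(U^{r-2})+O_p\big(\sqrt{U^3/n}\big).
\]
Take $U=n^{1/(7-2r)}$ and solve for $a_1^2$.
\end{proof}

\appendix
\section{Preliminary lemmas for the main proofs}\label{sec:app}

\subsection{Sojourn times and empirical errors}
Let $\sigma_t$ be the time spent outside regime $0$ during $[0,t]$, and put $\sigma=\sigma_h$. Let $\tau$ be the time spent in regime $i$ during $[0,h]$. Let $\mathcal V$ be the event that $Z$ visits both $0$ and $i$ during $[0,h]$. Denote by $D_{kl}\ge d$ the least length of a walk in $G$ from $k$ to $l$ that visits both $0$ and $i$.

\begin{lem}[Short sojourns]\label{lem:path}
Let $w\ge0$ be nonincreasing on $(0,\infty)$, and let $t\le1$. Then
\begin{align}
\E_0[w(\sigma_t);Z_t=k]&\lesssim\int_0^\infty w(x)x^{d_k-1}dx\qquad(k\ge1),\label{eq:pathA}\\
\E_k[w(\sigma);Z_h=l,\mathcal V]&\lesssim h^{D_{kl}-d}\int_0^\infty w(x)x^{d-1}dx,\label{eq:pathB}\\
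\Pb_k(Z_h=l,\ \tau\ge h/2)&\gtrsim h^{D_{kl}} .\label{eq:pathC}
\end{align}
\end{lem}
\begin{proof}
By the layer-cake formula, it suffices to take $w=\one_{(0,x]}$. Consider a walk $k_0,\dots,k_N$, and parametrize its sojourn times by any $N$ of them. Their density lies between $e^{-3}\prod_pq_{k_{p-1}k_p}$ and $\prod_pq_{k_{p-1}k_p}$. For a given start and length, these products sum to at most $3^N$.

A walk through $0$ and $i$ has at least $d$ sojourns outside $0$, namely those between a visit to $i$ and the nearest visit to $0$, the former included. Omit one sojourn at $0$ from the parametrization. The set $\{\sigma\le x\}$ then has volume at most $x^dh^{N-d}/(N-d)!$. Summing over $N\ge D_{kl}$ gives \eqref{eq:pathB}. The same argument with $d_k$ in place of $d$ gives \eqref{eq:pathA}.

For \eqref{eq:pathC}, use one walk of length $D=D_{kl}$. A specified sojourn at $i$ exceeds $h/2$ on a set of volume $(h/2)^D/D!$.
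\end{proof}

\begin{lem}[Empirical errors]\label{lem:emp}
Let $\overline\Phi_{kl}(u)$ be the average of $\Phi^{X_{(j-1)h}}_{kl}(h,u)$ over the indices $j>n/2$ with $Z_{(j-1)h}=k$. Under {\rm(C)}, $\overline\Phi=\Phi$. Under {\rm(C)} or {\rm(S)}, there are events $\Omega_n$ with $\Pb(\Omega_n^c)\lesssim1/T_n$ on which $\min_kN_k\ge cn$, and
\[
\sup_u\E\big[\|\widehat\Phi(u)-\overline\Phi(u)\|^2;\Omega_n\big]\lesssim n^{-1},\qquad
\widehat Q-Q=O_p(T_n^{-1/2}).
\]
The first bound has an analogue for $\widetilde\Phi$.
\end{lem}
\begin{proof}
The entries of $e^Q$ are bounded below on $\mathcal Q$. Hence the stationary probabilities are bounded below, and correlations of $Z$ decay exponentially, uniformly over $\mathcal Q$. Thus $\operatorname{Var}(N_k/n)\lesssim1/T_n$, and Chebyshev's inequality provides $\Omega_n$.

The quantity $N_k(\widehat\Phi_{kl}-\overline\Phi_{kl})(u)$ is a sum of bounded martingale differences, which proves the first bound. At $u=0$ these differences have variance $O(h)$. Hence $\|e^{h\widehat Q}-e^{hQ}\|=O_p(\sqrt{h/n})$.

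Generators with exit rates at most $3$ form a compact set. By Gershgorin's theorem, their eigenvalues satisfy $|\Im z|\le3<\pi$. The principal logarithm therefore inverts the exponential on this set, and it is Lipschitz on the compact image. So $h\|\widehat Q-Q\|=O_p(\sqrt{h/n})$.
\end{proof}

\subsection{Inverting the matrix exponential}
The matrix $hF(U)$ may have eigenvalues with large imaginary parts, so it need not be the principal logarithm of $\Phi(U)$. The next lemma avoids choosing a branch. It uses a classical inertia argument; cf.\ \citet{OS1962}.

\begin{lem}[Stability of the real parts]\label{lem:stab}
Let $F=Q+\diag\psi$ and $F'=Q'+\diag\psi'$, where $Q,Q'\in\mathcal Q$ and all $\Re\psi_k,\Re\psi_k'$ lie in $[-L,0]$. Then
\[
\max_k|\Re\psi_k-\Re\psi_k'|\lesssim1+h^{-1}e^{4hL}\|e^{hF}-e^{hF'}\| .
\]
\end{lem}
\begin{proof}
Fix $k$ and put $g=|\Re\psi_k-\Re\psi_k'|/(4m+2)$. We may assume that $g\ge2\sup_{\mathcal Q}\|Q\|$. Between $\Re\psi_k$ and $\Re\psi_k'$ there is a number $\vartheta$ at distance at least $g$ from all $2m+2$ real parts. Put
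\[
J=\diag\big(\operatorname{sign}(\Re\psi_l-\vartheta)\big),\qquad M=e^{h(F-\vartheta I)},
\]
and define $J'$ and $M'$ likewise. As Hermitian forms, $J(F-\vartheta I)+(F-\vartheta I)^*J\ge gI$. Also $\|e^{t(F-\vartheta I)}y\|\ge ce^{-hL}\|y\|$ for $t\le h$. Integrating along the flow gives
\[
M^*JM-J\ge cghe^{-2hL}I,\qquad M'^*J'M'-J'\ge cghe^{-2hL}I .
\]
Moreover, $\|M^*J'M-M'^*J'M'\|\le Ce^{2hL}\|e^{hF}-e^{hF'}\|$.

Suppose that this last bound is smaller than $cghe^{-2hL}$. Then $M^*(J+J')M-(J+J')$ is positive definite. So the form $y^*(J+J')y$ increases strictly along every nonzero orbit of $M$, and $M$ has no eigenvalue of modulus one. Following orbits forwards shows that the form is negative definite on the stable subspace of $M$. Following them backwards shows that it is positive definite on the unstable subspace. These subspaces are complementary, so $J+J'$ is nonsingular. But $J+J'$ is diagonal and its $k$th entry is zero. This contradiction shows that $g\lesssim h^{-1}e^{4hL}\|e^{hF}-e^{hF'}\|$.
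\end{proof}

\subsection{Gaussian smoothing}

\begin{lem}[Density and oscillation bounds]\label{lem:smooth}
\begin{enumerate}[label=\rm(\alph*)]
\item Under {\rm(C)} or {\rm(S)}, for $k\ge1$, the measure $\Pb_{x,0}(X_h\in\cdot\,,Z_h=k)$ has a density bounded by $Ch^{d_k-1/2}$.
\item Under {\rm(S)}, put $R(x)=1+\max_k|b(x,k)|$. For $t\le1$ and any initial regime, $\E[R(X_t)^2\mid Z,X_0=x]\lesssim R(x)^2$. For $k\in S$, $u\ge1$, and $g=1$ or $g=b(\cdot,k)-b_k$,
\[
\big|\E_{x,0}[g(X_t)e^{\ii uX_t};Z_t=k]\big|\lesssim R(x)u^{-2d_k}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
The moment bound follows from Gronwall's inequality, because $b$ is Lipschitz and the noise has bounded second moments. It also settles the case $k=0$ of (b).

Let $k\ge1$. Condition on the jumps and on a path of $Z$ with $Z_t=k$. Put
\[
\xi=\sigma_t^{-1/2}\int_0^t\one_{\{Z_s\ne0\}}\,dW_s,\qquad W^\perp_s=W_s-\xi\,\sigma_t^{-1/2}\sigma_s\quad(s\le t).
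\]
Then $\xi$ is standard normal and independent of $W^\perp$. Condition on $W^\perp$ too. Since the noise is additive, \eqref{eq:model} becomes an ordinary integral equation with parameter $\xi$, and
\[
\partial_\xi X_t=\sigma_t^{-1/2}\int_0^t\exp\Big\{\int_s^t\partial_xb(X_v,Z_v)\,dv\Big\}a_{Z_s}\one_{\{Z_s\ne0\}}\,ds\asymp\sigma_t^{1/2}.
\]
The conditional density of $X_t$ is therefore at most $C\sigma_t^{-1/2}$. Part (a) follows from \eqref{eq:pathA} with $w(x)=x^{-1/2}\one_{\{x\le h\}}$.

Under (S), repeated differentiation and Gronwall's inequality give $|\partial_\xi^pX_t|\lesssim\sigma_t^{1/2}$ for $1\le p\le2m+2$. Write $e^{\ii uX_t}=(\ii u\,\partial_\xi X_t)^{-1}\partial_\xi e^{\ii uX_t}$, and integrate by parts $2m+1$ times against the normal density. Combining the result with the trivial bound gives
\[
\big|\E[g(X_t)e^{\ii uX_t}\mid Z]\big|
\lesssim\frac{\E[R(X_t)(1+|\xi|)^{2m+1}\mid Z]}{(1+u^2\sigma_t)^{m+1/2}}
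\lesssim\frac{R(x)}{(1+u^2\sigma_t)^{m+1/2}} .
\]
Since $d_k\le m$, part (b) follows from \eqref{eq:pathA}.
\end{proof}

\subsection{Information in one interval}
For a positive function $p$, write $\|f\|_p^2=\int f^2/p$. For every probability measure $\Pi$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:dp}
\|f*\Pi\|_{p*\Pi}\le\|f\|_p .
\end{equation}

Consider a family of models indexed by $\theta\in[0,1]$, with a fixed $Q\in\mathcal Q$. The regimes other than $0$ and $i$ are standard Brownian motions. Regime $0$ is a Brownian motion with variance at most one, plus a compound Poisson process with centred Gaussian jumps and $\int z^2\nu_0\le1$. Either part may be absent. Regime $i$ is a Brownian motion with variance in $[1,2]$, plus a centred compound Poisson process with $\int z^2\nu_i\le1$. Only $a_i^2$ and $\nu_i$ depend on $\theta$. They are affine in $\theta$, and $\partial_\theta\nu_i$ has total mass zero.

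Let $\Pi_t$ be the compound Poisson law with L\'evy measure $t\nu_i$. Condition on the path of $Z$ and on the number of jumps made in regime $0$. On $\{\tau>0\}$, the increment then has density $\varphi_v*\Pi_\tau$ for a variance $v\ge\sigma$. Fourier transformation shows that the $\theta$-derivative of this density is $\tau G_v*\Pi_\tau$, where
\[
G_v=\tfrac12(\partial_\theta a_i^2)\,\varphi_v''+(\partial_\theta\nu_i)*\varphi_v .
\]

\begin{lem}[Information bound]\label{lem:info}
Let $A$ be a number and $w$ a nonincreasing function. Suppose that, for every $\theta$ and on $\{\tau>0\}$,
\begin{enumerate}[label=\rm(\roman*)]
\item $\tau\|G_v\|_{\varphi_v}\le A$ whenever $v>h/8$;
\item $\E\big[\tau\|G_v\|_{\varphi_{h/4}}\one_{\{v\le h/8\}}\mid Z\big]\le w(\sigma)$.
\end{enumerate}
Then the squared Hellinger distance between the laws of the sample at $\theta=0$ and $\theta=1$ satisfies
\[
\mathsf H^2\lesssim n\Big\{A^2+h^{-d}\Big(\int_0^\infty w(x)x^{d-1}dx\Big)^2\Big\}.
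\]
\end{lem}
\begin{proof}
The switching times cannot be revealed here, because an interval known to contain a very short visit to $i$ is too informative. We instead compare short visits with long visits that have the same endpoint labels.

\proofstep{Step 1: reduction to one interval}
Fix $k,l$ and put
\[
p=\E_k[\varphi_v*\Pi_\tau;Z_h=l,\tau>0],\qquad
\dot p=\E_k[\tau G_v*\Pi_\tau;Z_h=l,\tau>0].
\]
Since $\tau\le v$, the norms $\|\tau G_v\|_{L^1}$ are bounded. By Fubini's theorem, $p$ is absolutely continuous in $\theta$ with derivative $\dot p$. The squared Hellinger distance between its two endpoints is thus at most $\frac14\sup_\theta\|\dot p\|_p^2$. Paths with $\tau=0$ add a measure that does not depend on $\theta$, which can only reduce this distance.

The law of the labels does not depend on $\theta$, and the increments are independent given the labels. Hence $\mathsf H^2\lesssim n\max_{k,l}\sup_\theta\|\dot p\|_p^2$. Write $\dot p=\dot p_1+\dot p_2$, according as $v>h/8$ or $v\le h/8$. The Cauchy--Schwarz inequality, \eqref{eq:dp} and (i) give $\|\dot p_1\|_p^2\le A^2$.

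\proofstep{Step 2: a lower bound for the density}
Fix $t\le h/8$ and a path with $\tau\ge h/2$. Given this path, the increment has density $\Pi_t*\varphi_{h/2}*\mathcal L(Y)$. Here $Y$ is the sum of a variable with law $\Pi_{\tau-t}$ and an independent, conditionally Gaussian variable with variance $v-h/2$. We have $\E Y^2\lesssim h$, so $|Y|\le C\sqrt h$ with probability at least $1/2$. On that event, $\varphi_{h/2}(y-Y)\gtrsim\varphi_{h/4}(y)$ for all $y$. By \eqref{eq:pathC},
\begin{equation}\label{eq:plower}
p\gtrsim h^{D_{kl}}\,\varphi_{h/4}*\Pi_t\qquad\text{for every }t\le h/8 .
\end{equation}

\proofstep{Step 3: short visits}
On $\{\tau>0,v\le h/8\}$ we have $\tau\le\sigma\le h/8$, so $\mathcal V$ occurs. Apply Minkowski's inequality, then \eqref{eq:plower} with $t=\tau$, and then \eqref{eq:dp}. With (ii) and \eqref{eq:pathB}, this gives
\[
\|\dot p_2\|_p
\lesssim h^{-D_{kl}/2}\,\E_k[w(\sigma);Z_h=l,\mathcal V]
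\lesssim h^{D_{kl}/2-d}\int_0^\infty w(x)x^{d-1}dx .
\]
Since $D_{kl}\ge d$ and $h\le1$, the lemma follows.
\end{proof}

\end{document}
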